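\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\sS}{\mathcal{S}}
\newcommand{\sF}{\mathcal{F}}
\newcommand{\Leb}{\operatorname{Leb}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\rank}{\operatorname{rank}}
\allowdisplaybreaks

\title{Sharp Posterior Contraction Rates for Soft Tree Models of Multivariate Continuous Treatments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The effect of a multivariate exposure can be modeled by giving soft tree (SoftBART) priors to a covariate effect, an exposure effect and an interaction. For $\alpha$-smooth components of $d$ variables, \citet{shin} state that the posterior contracts at rate $n^{-\alpha/(2\alpha+d)}(\log n)^{\alpha(d+1)/(2\alpha+d)}$. We study this prior with its usual logistic gates and uniform cutpoints. We improve the rate to $(\log n/n)^{\alpha/(2\alpha+d)}$ and prove a matching lower bound, logarithm included. The new rate holds for every $\alpha$ if the inputs stay away from the boundary of the unit cube, and for $\alpha<d+5/2$ if they are quantile normalized. This threshold is sharp. With uniform inputs, a shared bandwidth and Laplace leaves, there is an infinitely differentiable interaction whose contraction exponent is exactly $(2d+5)/(6d+10)$, so the earlier statement needs a restriction. Tree-specific bandwidths remove the threshold for every design. Combined with targeted smoothing, they estimate a product interaction at the rate of its harder factor, up to a logarithm when the factors are equally hard. This is a polynomial improvement on the earlier bound.
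\end{abstract}

\section{Introduction}

Studies of air pollution ask how several continuous exposures jointly affect health, and for whom the effects are largest. Both questions lead to a regression of the outcome on exposures and covariates, and the answers depend on how quickly that regression can be learned. \citet{shin} model it with three ensembles of soft trees, one of which carries the treatment effect heterogeneity. Their main theorem bounds the posterior error by the slowest of three rates of the form
\begin{equation}\label{eq:old}
n^{-\alpha/(2\alpha+d)}(\log n)^{\alpha(d+1)/(2\alpha+d)},
\end{equation}
where $\alpha$ is the smoothness of a component and $d$ is the number of variables it uses. In this paper, we improve this bound and determine how far it can be improved.

Contraction theory for Bayesian additive regression trees (BART, \citealp{chipman}) is well developed for hard splits. For $\alpha\le1$, \citet{rockova} obtain near-minimax rates, and \citet{jeong} obtain rates of the form $(\log n/n)^{\alpha/(2\alpha+d)}$ together with anisotropic versions. \citet{heo} treat rotated trees and prove a lower bound for axis-aligned BART. Higher smoothness has been reached by placing ridge functions in the leaves \citep{yee} or by softening the splits \citep{linero}. The rate \eqref{eq:old} originates with \citet{linero}, whose main text treats fractional posteriors with tree-specific bandwidths. The analyses of the ordinary posterior in \citet{li}, \citet{shin} and \citet{schmidt} require all trees in an ensemble to share one bandwidth.

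To our knowledge, \eqref{eq:old} is the best published bound for this prior, and no matching lower bound is available. We remove a factor $(\log n)^{\alpha d/(2\alpha+d)}$ from it and show that the remaining logarithm is necessary. We also find a boundary effect. Cutpoints lie in $[0,1]$, and an ensemble with one bandwidth needs large leaf values to be accurate near the faces of the cube. As a result, adaptation can stop at smoothness $d+5/2$. We then prove that the ordinary posterior with tree-specific bandwidths has no such limit. Finally, we cover the targeted smoothing prior that \citet{shin} use for interactions but omit from their theorem, and show that it exploits the product form of those interactions.

Several ideas in the proofs come from earlier work. The testing framework is that of \citet{gv07}, and discretizing a mixture by Carath\'eodory's theorem follows \citet{gv01}. The lower bounds use the prior mass argument of \citet{castillo}; as in \citet{heo}, we combine a bound on ensemble size with an approximation lower bound. The latter rests on the low rank of divided difference matrices of rational functions \citep{lowner,ionita}, and a related rank argument for Gaussian mixtures appears in \citet{ma}. Our treatment of the boundary uses the sinc--Gaussian kernel \citep{qian} and the conditioning of analytic continuation in a strip \citep{tref20}. Products are approximated by the construction of \citet{smolyak}.

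\section{Model and Prior}\label{sec:model}

We observe outcomes $Y_i$, covariates $X_i$ and exposures $W_i$ for $i=1,\dots,n$, and write $V_i=(X_i,W_i)$. The dimensions $p$ of $X_i$ and $q$ of $W_i$ are fixed. The outcome model of \citet{shin} is
\[
\mu(x,w)=c+f(x)+g(w)+h(x,w),
\]
with independent priors on the four terms. Their identifying shifts leave $\mu$ unchanged and play no role here.

\subsection{Soft Trees}

Let $\psi(t)=1/(1+e^{-t})$. A branch of a soft tree with coordinate $j$, cutpoint $s$ and bandwidth $\tau$ assigns to its two children the \emph{gates} $\psi\{\pm(v_j-s)/\tau\}$. The tree returns the sum, over its leaves, of the leaf value times the product of the gates on the path to that leaf. Each of $f$, $g$ and $h$ is a sum of a random number of such trees.

As in \citet{linero}, a cutpoint is uniform on the relevant side of the cell of its node, and the root cell is the unit cube. In particular, every cutpoint lies in $[0,1]$. A cutpoint is uniform on $[0,1]$ if no ancestor splits on the same coordinate.

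\subsection{Targeted Smoothing}

Targeted smoothing \citep{starling,li} replaces the ensemble $h$ by $p$ independent ensembles:
\begin{equation}\label{eq:ts}
h(x,w)=\sum_{j=1}^p\sum_{t=1}^{T_j}\sqrt2\cos(\omega_{jt}x_j+\varphi_{jt})\,\mathrm{Tree}_{jt}(w).
\end{equation}
The trees are soft trees in the exposures. The phases $\varphi_{jt}$ are independent and uniform on $(0,2\pi)$. Given a length scale $\rho_j$, the frequencies $\omega_{jt}$ are independent $N(0,\rho_j^{-2})$ variables.

\section{Posterior contraction rates}\label{sec:rates}

A function is $\alpha$-H\"older if its derivatives up to order $\lceil\alpha\rceil-1$ are bounded and those of that order are H\"older continuous with exponent $\alpha-\lceil\alpha\rceil+1$. We write $\sS(\alpha,r,d)$ for the $\alpha$-H\"older functions on $[0,1]^r$ that depend on at most $d$ coordinates, where $1\le d\le r$. The assumptions on the data are those of \citet{shin} (Condition A).
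\begin{enumerate}[label=(A\arabic*)]
\item Given the design, the $Y_i$ are independent $N\{\mu^*(V_i),1\}$, where $\mu^*=c^*+f^*+g^*+h^*$.
\item Every $V_i$ lies in $[0,1]^{p+q}$.
\item $f^*\in\sS(\alpha_x,p,d_x)$, $g^*\in\sS(\alpha_w,q,d_w)$ and $h^*\in\sS(\alpha_h,p+q,d_h)$.
\end{enumerate}
The assumptions on the prior (Condition P) are listed in Appendix~\ref{app:upper}. For the gates and cutpoints of Section~\ref{sec:model}, they include every ensemble prior allowed by \citet{shin}. In particular, each ensemble has one bandwidth.

The rate also depends on how much of the design is near the boundary. For $b\ge0$, we say that Condition D$_b$ holds if, for some constant $C_D\ge1$,
\[
\max_j\frac1n\,\#\{i:\min(V_{ij},1-V_{ij})\le t\}\le C_D\,t^b\qquad\text{for all }t\ge(\log n)/n .
\]
Every design satisfies D$_0$. Quantile normalization without ties gives D$_1$. So does i.i.d.\ sampling from a bounded density, with probability tending to one, by Chernoff's bound at dyadic values of $t$. A design contained in $[a,1-a]^{p+q}$ for some $a>0$ satisfies D$_b$ for every $b$.

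Let $\Pi_n$ be the posterior, let $\E_0$ be expectation under the truth, and put
\[
\|\mu\|_n^2=\frac1n\sum_{i=1}^n\mu(V_i)^2,\qquad r_n(\alpha,d)=\Big(\frac{\log n}{n}\Big)^{\alpha/(2\alpha+d)} .
\]

\begin{theorem}\label{thm:upper}
Suppose that Conditions A, P and D$_b$ hold, and that each of the three pairs $(\alpha,d)$ in (A3) satisfies $\alpha<d+2+b/2$. Then, for a sufficiently large constant $M$,
\begin{equation}\label{eq:contract}
\E_0\{\Pi_n(\|\mu-\mu^*\|_n>M\epsilon_n)\}\to0,
\end{equation}
where $\epsilon_n=\max\{r_n(\alpha_x,d_x),\,r_n(\alpha_w,d_w),\,r_n(\alpha_h,d_h)\}$. The convergence is uniform over truths with bounded $|c^*|$ and bounded H\"older norms, and over designs with a given $C_D$.
\end{theorem}

\noindent The power of the logarithm is smaller than in \eqref{eq:old} by a factor $d+1$, and it is always below $1/2$. If the inputs are scaled into $[a,1-a]$, the theorem applies to every smoothness level.

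\subsection{Lower Bounds}

The next result shows that the remaining logarithm is a property of the posterior. In this subsection $2\le d\le p+q$, Condition P is imposed with $d_h=d$, and $\E_0$ also averages over the design.

\begin{theorem}\label{thm:sharp}
Let the $V_i$ be i.i.d.\ on $[a,1-a]^{p+q}$ with a density bounded above and away from zero. Assume either that $a=0$ and $\alpha<d+5/2$, or that $0<a<1/2$ and $\alpha>0$. Under Condition P there are $M_0>0$ and functions $\mu_n^*=h_n^*\in\sS(\alpha,p+q,d)$, with bounded H\"older norms, such that
\[
\E_0\{\Pi_n(\|\mu-\mu_n^*\|_n\le M_0\,r_n(\alpha,d))\}\to0 .
\]
If $\alpha$ is not an integer, the truth can be taken independent of $n$.
\end{theorem}

The smoothness threshold is also sharp. Fix $\chi\in C^\infty[0,1]$ with $\chi(t)=t$ on $[0,1/2]$, $\chi>0$ on $(0,3/4)$ and $\chi=0$ on $[3/4,1]$. Label the coordinates so that $v_1$ is an exposure and $v_2$ is a covariate.

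\begin{theorem}\label{thm:sat}
Let the $V_i$ be i.i.d.\ on $[0,1]^{p+q}$ with a density bounded above and away from zero. Suppose that Condition P holds and that the leaf distribution has a finite exponential moment, as the Laplace distribution does. Let $\mu^*(v)=h^*(v)=\chi(v_1)v_2\cdots v_d$ and $\nu_d=(2d+5)/(6d+10)$. Then
\[
\E_0\{\Pi_n(\|\mu-\mu^*\|_n\le n^{-\nu})\}\to
\begin{cases}1,&\nu<\nu_d,\\ 0,&\nu>\nu_d.\end{cases}
\]
\end{theorem}

\noindent The number $\nu_d$ is the value of $\alpha/(2\alpha+d)$ at $\alpha=d+5/2$, while this truth satisfies (A3) for all smoothness levels. The conditions of \citet{shin} do not list a cutpoint distribution, but refer to the default prior of \citet{linero}. With the cutpoints of that prior, Theorem~\ref{thm:sat} shows that their Theorem~1 does not hold in general for $\alpha_h>d_h+5/2$.

\subsection{Tree-Specific Bandwidths and Product Interactions}

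Condition P$'$ is Condition P with the shared bandwidth replaced by independent bandwidths for the trees. It is stated in Appendix~\ref{app:upper} and allows the exponential bandwidth prior used by default in SoftBART. We also consider the product interactions that motivate \eqref{eq:ts}:
\begin{enumerate}[label=(A4)]
\item $h^*(x,w)=\sum_{j=1}^p h_j^{\mathrm{cov}}(x_j)\,h_j^{\mathrm{exp}}(w)$, with $h_j^{\mathrm{cov}}\in\sS(\alpha_c,1,1)$ and $h_j^{\mathrm{exp}}\in\sS(\alpha_e,q,d_e)$.
\end{enumerate}

\begin{theorem}\label{thm:ts}
Under Condition P$'$, the following hold for every design and all positive smoothness levels.
\begin{enumerate}[label=(\roman*)]
\item Under Condition A, \eqref{eq:contract} holds with the rate $\epsilon_n$ of Theorem~\ref{thm:upper}.
\item Suppose that $h$ has the prior \eqref{eq:ts}, and that Condition A holds with (A4) in place of the assumption on $h^*$. Let $\gamma=\min(\alpha_x/d_x,\ \alpha_w/d_w,\ \alpha_c,\ \alpha_e/d_e)$. Then \eqref{eq:contract} holds with
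\[
\epsilon_n=\begin{cases} n^{-\gamma/(2\gamma+1)}\log n,&\text{if }\alpha_c=\alpha_e/d_e=\gamma,\\ (\log n/n)^{\gamma/(2\gamma+1)},&\text{otherwise.}\end{cases}
\]
\end{enumerate}
\end{theorem}

\noindent The power of $n$ in (ii) is the minimax exponent for estimating the hardest of $f^*$, $g^*$, $h_j^{\mathrm{cov}}$ and $h_j^{\mathrm{exp}}$ on its own \citep{stone}. For example, take $\alpha_c=\alpha_e=2$, seven exposures and three effect modifiers. The exponent contributed by the interaction is $1/7$ in \citet{shin}, $1/6$ in the additive theorem of \citet{linero}, and $2/11$ here. With one exposure and one modifier, it rises from $1/3$ to $2/5$. Anisotropic H\"older rates do not give this gain, because they involve the sum of $1/\alpha_c$ and $d_e/\alpha_e$ where we have the maximum.

\section{Discussion}

We have found the exact worst-case contraction rate for interactions under the shared-bandwidth SoftBART prior, below a smoothness threshold that is itself sharp. Two simple changes remove the threshold: leaving a margin when the inputs are normalized, or giving each tree its own bandwidth. With the second change, targeted smoothing learns product interactions at no polynomial cost beyond that of their factors.

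Our results have limitations. They use the logistic gate, whereas \citet{shin} allow a wider class of analytic gates. Like that work, we put a prior on the number of trees and require leaf tails at least as heavy as exponential, and we also impose a tail condition on the length scales in \eqref{eq:ts}. These choices differ from the software defaults. We have not determined the subpolynomial factor in Theorem~\ref{thm:sat}, and we do not claim that the logarithms in Theorem~\ref{thm:ts} are optimal.

Lastly, all statements concern $\|\cdot\|_n$. A contrast with a fixed reference exposure $w_0$ evaluates $\mu$ on a set that may contain no design points, so rates for such contrasts and for the associated importance measures need a further argument. We leave this for future work.

\appendix

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

We write $\lesssim$ for inequality up to a constant, and $C$ for a positive constant that may change from line to line. Constants may depend on the prior, the dimensions, the smoothness levels, the bounds on the truth and the design, and fixed auxiliary parameters such as $\delta$ and $K$.

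Condition P requires the gates and cutpoints of Section~\ref{sec:model}, and the following for each ensemble. The ingredients are independent except as described.
\begin{enumerate}[label=(P\arabic*)]
\item The number of trees satisfies $\Pi(T=t)\propto\exp(-C_Tt\log t)$ for some $C_T>0$.
\item All trees share a bandwidth $\tau$. For large $x$, $\Pi(\tau^{-1}\ge x)\le C\exp(-x^{1/C})$, and the density of $\tau^{-1}$ at $x$ is at least $C^{-1}e^{-Cx}$.
\item Splitting coordinates are drawn independently from a probability vector that has a fixed Dirichlet prior.
\item Leaf values are i.i.d.\ with density at least $C^{-1}e^{-C|x|}$, and exceed $x$ in absolute value with probability at most $C\exp(-x^{1/C})$. The intercept $c$, which may be fixed, obeys the same tail bound.
\item Tree shapes are i.i.d.\ with depth at most $d_0$. Each depth $0,\dots,d$ has positive probability, where $d$ bounds the number of variables in the function that the trees represent.
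\end{enumerate}
Condition P$'$ replaces (P2) by the following.
\begin{enumerate}[label=(P2$'$)]
\item The trees have i.i.d.\ bandwidths with density at least $C^{-1}\tau^C$ on $(0,1]$. Under \eqref{eq:ts}, each $\rho_j$ satisfies the two bounds imposed on $\tau$ in (P2).
\end{enumerate}

\subsection{Reduction to approximation}

The three lemmas in this subsection apply under Condition P or P$'$, with or without targeted smoothing. Let $N=N_n$ satisfy $n^{1/C}\le N\le n^{1-1/C}$, and put $\epsilon_n^2=N\log n/n$. We will verify the following (Condition C).
\begin{enumerate}[label=(C\arabic*)]
\item $\Pi(\|\mu-\mu^*\|_n\le C\epsilon_n)\ge e^{-CN\log n}$.
\item There is a set $\sF_n$ with a $1/n$-net in $\|\cdot\|_n$ of log-cardinality $\lesssim N\log n$.
\item $\Pi(\sF_n^c)\le e^{-C_1N\log n}$, where $C_1=C+C^2/2+2$ and $C$ is the constant in (C1).
\end{enumerate}
The next lemma is standard \citep{gv07,castillo}. We include its proof to make the uniformity explicit.

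\begin{lemma}\label{lem:general}
Under (C1), any sets $B_n$ with $\Pi(B_n)\le e^{-C_1N\log n}$ satisfy $\E_0\Pi_n(B_n)\to0$. Under (C1)--(C3), \eqref{eq:contract} holds. Both limits are uniform given the constants.
\end{lemma}
\begin{proof}
Let $p_\mu$ be the likelihood. Restricting to the ball in (C1) and applying Jensen's inequality gives
\[
\log\int(p_\mu/p_{\mu^*})\,d\Pi\ge-(C+C^2/2)N\log n+Z,
\]
where $Z$ is centered normal with variance at most $C^2N\log n$. The integral therefore exceeds $e^{-(C_1-1)N\log n}$ with probability tending to one. Its restriction to $B_n$ has expectation $\Pi(B_n)$, which proves the first claim.

For each net point $\mu_1$ with $r=\|\mu_1-\mu^*\|_n\ge M\epsilon_n/2$, reject $\mu^*$ if $\langle Y-\mu^*,\mu_1-\mu^*\rangle_n>r^2/2$. The error probability is at most $e^{-nr^2/8}$ under $\mu^*$, and at most $e^{-nr^2/32}$ under any $\mu$ within $r/4$ of $\mu_1$. For large $M$, the maximum of these tests has vanishing size by (C2). Its error at each $\mu\in\sF_n$ with $\|\mu-\mu^*\|_n>M\epsilon_n$ is at most $e^{-C_1N\log n}$. The lower bound on the integral and (C3) now give \eqref{eq:contract}.
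\end{proof}

\begin{lemma}\label{lem:sieve}
For any $C_1$ there are $C_2$ and sets $\sF_n$, satisfying (C2) and (C3), whose members have at most $C_2N$ leaves in total. Under (P2), the net can be taken in the supremum norm and independent of the design.
\end{lemma}
\begin{proof}
Require at most $C_2N$ leaves, and require the intercept, the leaf values and any frequencies to be at most $n^K$ in absolute value. Under (P2), also require every $\tau^{-1}\le n^K$. By (P1) and (P5), the first requirement fails with probability $\lesssim\exp(-C_2N\log N/C)$. Given the first, the others fail with probability at most $e^{-n}$ when $K$ is large. For the frequencies, this follows by bounding $\rho_j^{-1}$ by $n^{K-1}$ and the standard normal variables $\rho_j\omega_{jt}$ by $n$. Since $\log N\gtrsim\log n$, (C3) holds for large $C_2$.

There are $e^{O(N)}$ choices of shapes and splitting coordinates. Changing the intercept and every leaf value, gate and cosine by at most $\eta=n^{-K-3}$ changes $\mu$ by $O(Nn^K\eta)\le1/n$. So it suffices to cover each of these $O(N)$ objects to accuracy $\eta$ with $n^{O(1)}$ elements. Grids on the parameters do this in the supremum norm, except for the gates under (P2$'$).

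For those, write the values of a gate on the design as $\psi(a_1V_{ij}+a_2)$, $i\le n$. The lines $a_1V_{ij}+a_2=\psi^{-1}(k\eta)$, for $i\le n$ and integers $0<k<1/\eta$, divide the $(a_1,a_2)$-plane into $O(n^2/\eta^2)$ faces, edges and vertices. Two gates in the same piece differ by at most $\eta$ at every design point.
\end{proof}

An \emph{atom} of bandwidth $\tau$ on $[0,1]^d$ is a product $\prod_{j\in S}\psi\{\pm(v_j-s_j)/\tau\}$, where $S\subseteq\{1,\dots,d\}$ and all $s_j\in[0,1]$. An \emph{expansion} is a finite linear combination of atoms. Its \emph{weight} is the sum of the absolute values of its coefficients.

\begin{lemma}\label{lem:mass}
Let $A$ be an expansion with $O(N)$ atoms, weight $O(N)$ and bandwidths in $[1/(CN),1]$. Under (P2), suppose that the bandwidths are equal and tend to zero. Then the ensemble is within $1/n$ of $A$ in the supremum norm with prior probability at least $e^{-O(N\log n)}$. The same holds for the $j$th ensemble in \eqref{eq:ts} if each atom is multiplied by a cosine in $x_j$ of frequency $O(N)$.
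\end{lemma}
\begin{proof}
For each $k\le d$, fix a shape of depth $k$ with positive probability and a leaf at depth $k$. Assigning distinct coordinates along the path to this leaf produces an atom whose signs are determined by the shape. Since $\psi(-t)=1-\psi(t)$, induction on $k$ writes every atom as a bounded combination of atoms of this kind. We may thus assume that $A$ uses only these, and at least one.

Use one tree for each atom. This number of trees has probability $e^{-O(N\log n)}$. With a fixed positive probability all splitting proportions exceed $1/\{2(p+q)\}$, and then the required shapes and path coordinates have probability $e^{-O(N)}$. The target value of each designated leaf is the coefficient of its atom, and the target value of every other leaf is zero.

Require the path cutpoints, bandwidths and leaf values to be within $n^{-K}$ of their targets. For large $K$ this gives error at most $1/n$, whatever the remaining splits are. The path cutpoints are uniform on $[0,1]$, so they contribute a factor $n^{-O(N)}$. The bandwidths contribute $n^{-O(1)}e^{-O(N)}$ under (P2) and $n^{-O(N)}$ under (P2$'$). By (P4) and the bound on the weight, the leaves contribute $n^{-O(N)}e^{-O(N)}$.

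Under \eqref{eq:ts}, the event $\rho_j^{-1}\in[N,N+1]$ has probability $e^{-O(N)}$. On it, the frequency density is $\gtrsim1/N$ near each target. Matching the frequencies and phases to within $n^{-K}$ contributes another factor $n^{-O(N)}$.
\end{proof}

\subsection{Approximation with cutpoints in the unit interval}

We resolve frequency $m$ with a bandwidth of order $(\log m)/m$. This is wider than the usual choice $1/m$, and it is what saves the logarithms. Gates with cutpoints outside $[0,1]$ are then replaced by analytic continuation from gates with cutpoints inside. The following bound makes that continuation possible.

\begin{lemma}\label{lem:cosh}
For each $\sigma\in(\pi/2,\pi)$, the modulus $|1+z\cosh y|$ is bounded away from zero over $z\in[0,1]$ and $|\Im y|\le\sigma$.
\end{lemma}
\begin{proof}
Write $y=r+i\phi$. If $\cos\phi\ge0$, the real part is at least one. Otherwise use
\[
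|1+z\cosh y|^2=(z\cosh r+\cos\phi)^2+(1-z^2)\sin^2\phi .
\]
Let $z_0=(1+|\cos\sigma|)/2$. The first term is at least $(z_0-|\cos\sigma|)^2$ if $z\ge z_0$. The second is at least $(1-z_0^2)\sin^2\sigma$ if $z\le z_0$.
\end{proof}

Write $\partial_S=\prod_{j\in S}\partial/\partial v_j$ and $\dist(v)=\min_{j\le d}\min(v_j,1-v_j)$. Trigonometric polynomials are real and $2\pi$-periodic, their degree is taken in each variable, and their norms are taken over $\mathbb R^d$. For degree $m$, Bernstein's inequalities give $\|\partial_SP\|_\infty\le m^{|S|}\|P\|_\infty$ and $|P(v+iy)|\le e^{m\sum_j|y_j|}\|P\|_\infty$.

\begin{lemma}\label{lem:core}
Fix $\delta\in(0,1)$ and $K>0$. Let $m$ be large and put $\tau=\delta\log m/(2\pi dm)$. For every trigonometric polynomial $P$ of degree at most $m$ and every $\eta\in[m^{-K},1]$, there is an expansion $A$ of bandwidth $\tau$ with $O(m^d)$ atoms such that, for $v\in[0,1]^d$,
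\begin{align}
\mathrm{weight}(A)&\lesssim m^\delta(1+m^{-1}\eta^{-1-\delta})\max_S\|\partial_SP\|_\infty,\label{eq:weight}\\
|P(v)-A(v)|&\lesssim m^\delta\eta\, e^{-\dist(v)/\tau}\max_{S\ne\emptyset}m^{-|S|}\|\partial_SP\|_\infty+m^{-K}\|P\|_\infty.\label{eq:error}
\end{align}
\end{lemma}
\begin{proof}
\emph{Step 1: deconvolution.} Define
\[
U(v)=(2\pi\tau)^{-d}\int_{[-\pi\tau,\pi\tau]^d}P(v+iy)\,dy .
\]
This multiplies the Fourier coefficient at $k$ by $\prod_j\sinh(\pi\tau k_j)/(\pi\tau k_j)$. The standard logistic law has characteristic function $\pi t/\sinh(\pi t)$. Hence $P(v)=\E\,U(v+\tau Z)$, where $Z$ has independent standard logistic coordinates. Bernstein's inequality gives
\begin{equation}\label{eq:U}
\|\partial_SU\|_\infty\le e^{\pi d\tau m}\|\partial_SP\|_\infty=m^{\delta/2}\|\partial_SP\|_\infty .
\end{equation}

In one variable, the fundamental theorem of calculus gives $\E\,u(t+\tau Z)=\mathcal Iu(t)+\mathcal Ou(t)$, where
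\[
\mathcal Iu(t)=u(0)+\int_0^1u'(s)\,\psi\Big(\frac{t-s}{\tau}\Big)ds,\qquad
\mathcal Ou(t)=\int_{s\notin[0,1]}u'(s)\,\mathrm{sgn}(s)\,\psi\Big(-\frac{|t-s|}{\tau}\Big)ds
\]
for $t\in[0,1]$. Note that $\mathcal Iu(t)$ is the expected value of $u$ at the point of $[0,1]$ nearest to $t+\tau Z$. Thus $\mathcal I$ does not increase the supremum norm.

Apply this identity in every coordinate. Then $P$ is the sum, over $S\subseteq\{1,\dots,d\}$, of
\begin{equation}\label{eq:term}
\int_{(\mathbb R\setminus[0,1])^S}G_S(s,v)\prod_{j\in S}\mathrm{sgn}(s_j)\,\psi\Big(-\frac{|v_j-s_j|}{\tau}\Big)\,ds,
\end{equation}
where $G_S(s,\cdot)$ results from applying $\mathcal I$ to $\partial_SU(s,\cdot)$ in the coordinates outside $S$. We have $|G_S|\le\|\partial_SU\|_\infty$. Moreover, $G_S(s,\cdot)$ is a mixture of atoms in those coordinates, with a signed mixing measure of total variation at most $2^d\max_{S'}\|\partial_{S'}U\|_\infty$.

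The term $S=\emptyset$ is therefore already a mixture of atoms. In the other terms, restrict each $s_j$ to lie within $\ell=\tau(\log m)^2$ of $[0,1]$. The error is at most $m^{O(1)}e^{-(\log m)^2}\|P\|_\infty$.

\emph{Step 2: moving the cutpoints inside.} Fix $S\neq\emptyset$ and $s$. For $j\in S$, let $e_j\in\{0,1\}$ be the endpoint nearest to $s_j$. Put $z_j=e^{-|v_j-e_j|/\tau}$, and define $\theta_j\in(0,\pi/2)$ by $\cos\theta_j=e^{-|s_j-e_j|/\tau}$. Consider
\[
H(\zeta)=\prod_{j\in S}\frac{z_j\cosh(\theta_j\zeta)}{1+z_j\cosh(\theta_j\zeta)} .
\]
Up to sign, $H(i)$ is the product in \eqref{eq:term}. For real $\zeta$, the $j$th factor equals $\psi\{\log\cosh(\theta_j\zeta)-|v_j-e_j|/\tau\}$. This is a gate whose cutpoint lies at distance $\tau\log\cosh(\theta_j\zeta)$ from $e_j$, on the inner side. So for real $|\zeta|\le\log m$ and large $m$, $H(\zeta)$ is an atom as a function of $v$.

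Put $y_0=1+1/(1+\delta)<2$. By Lemma~\ref{lem:cosh}, $H$ is analytic for $0\le\Im\zeta\le y_0$, and there
\[
|H(\zeta)|\lesssim e^{-\dist(v)/\tau}e^{\pi d|\Re\zeta|/2}.
\]
Let $\Lambda=(1+\delta)\log(1/\eta)$ and
\[
\kappa(\zeta)=e^{-(\zeta-i)^2}\,\frac{e^{i\Lambda(\zeta-i)}-e^{-i\Lambda(\zeta-i)}}{2\pi i(\zeta-i)} .
\]
Split $\int_{\mathbb R}H\kappa$ according to the two exponentials in the numerator. In the first part, move the contour to $\Im\zeta=y_0$. The pole at $i$ contributes $H(i)$, and on the new contour $|e^{i\Lambda(\zeta-i)}|=\eta$. In the second part, $|e^{-i\Lambda(\zeta-i)}|=e^{-\Lambda}\le\eta$ on the real line. The Gaussian factor makes both integrals converge, so
\[
\Big|H(i)-\int_{\mathbb R}H(\zeta)\kappa(\zeta)\,d\zeta\Big|\lesssim\eta\,e^{-\dist(v)/\tau}.
\]
On the real line $|\kappa(\zeta)|\lesssim\eta^{-1-\delta}e^{-\zeta^2}$. We may replace $\kappa$ by its real part, since $H$ is real on $\mathbb R$ and at $i$. We may also truncate to $|\zeta|\le\log m$, with an error smaller than every power of $1/m$.

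Substitute this integral for $H(i)$ in \eqref{eq:term}. The result is a mixture of atoms with total variation
\[
\lesssim\ell^{|S|}\eta^{-1-\delta}\max_{S'}\|\partial_{S'}U\|_\infty .
\]
Apart from the truncation errors, it differs from \eqref{eq:term} by $\lesssim\ell^{|S|}\|\partial_SU\|_\infty\,\eta\,e^{-\dist(v)/\tau}$. Now use $\ell^{|S|}\lesssim m^{-|S|+\delta/2}$ and \eqref{eq:U}, and sum over $S$. We obtain a mixture $\widetilde A$ that satisfies \eqref{eq:error} and whose total variation $B$ satisfies the bound \eqref{eq:weight}. In particular, $B\le m^{O(1)}\|P\|_\infty$.

\emph{Step 3: discretization.} A gate is analytic and bounded by one on $|\Im t|\le\pi\tau/2$. This strip contains a Bernstein ellipse for $[0,1]$ with parameter $1+\tau/C$. The Chebyshev series of the gate, truncated at degree $k$, therefore has error $\lesssim\tau^{-1}e^{-\tau k/C}$ \citep[Theorem 8.2]{tref13}. Let $\mathcal T$ denote this truncation in every variable. Since $\tau m\asymp\log m$, for any $K'$ we can choose $k=O(m)$ so that $\mathcal T$ changes each atom by at most $m^{-K'}$.

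If $B>0$, then $\mathcal T\widetilde A/B$ lies in the convex hull of the compact set of truncated atoms and their negatives, in a space of dimension $(k+1)^d$. By Carath\'eodory's theorem, some expansion $A$ with at most $(k+1)^d+1$ atoms and weight at most $B$ has $\mathcal TA=\mathcal T\widetilde A$. Then $\|A-\widetilde A\|_\infty\le2Bm^{-K'}$, which is at most $m^{-K}\|P\|_\infty$ for large $K'$.
\end{proof}

We use the following classical form of Jackson's theorem. If $\|F\|_{C^\alpha}\lesssim1$ on $[0,1]^d$, there is a trigonometric polynomial $P$ of degree at most $m$ with
\begin{equation}\label{eq:jackson}
\sup_{[0,1]^d}|F-P|\lesssim m^{-\alpha},\quad \|P\|_\infty\lesssim\|F\|_\infty,\quad\|P\|_{C^\alpha}\lesssim1,\quad\|\partial_SP\|_\infty\lesssim m^{(|S|-\alpha)_+}.
\end{equation}
To obtain it, extend $F$ periodically by higher order reflection and a smooth cutoff, which is a bounded operation in both $C^0$ and $C^\alpha$. Then take de la Vall\'ee Poussin means in each variable. For $|S|>\alpha$, the last bound follows from Bernstein's inequality applied to dyadic differences of these means; see \citet{devore}.

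\begin{proposition}\label{prop:shared}
Suppose that D$_b$ holds, $\alpha<d+2+b/2$, and $F$ is a function of $d$ coordinates with $\|F\|_{C^\alpha}\lesssim1$. For large $m\le n/\log n$, there is an expansion $A$ with one bandwidth $\tau\asymp(\log m)/m$, $O(m^d)$ atoms and weight $O(m^d)$, such that $\|F-A\|_n\lesssim m^{-\alpha}$.
\end{proposition}
\begin{proof}
Put $\alpha_0=(\alpha-1-b/2)_+$. Apply Lemma~\ref{lem:core} to the polynomial in \eqref{eq:jackson}, with $K=\alpha+2$ and $\eta=m^{-\alpha_0-2\delta}$. Since $\tau\ge1/m\ge(\log n)/n$, Condition D$_b$ gives
\[
\|e^{-\dist(\cdot)/\tau}\|_n^2\lesssim\sum_{k\ge1}e^{-2(k-1)}(k\tau)^b\lesssim\tau^b .
\]
By \eqref{eq:error} and the inequality $\alpha_0+\min(1,\alpha)+b/2\ge\alpha$,
\[
\|F-A\|_n\lesssim m^{-\alpha}+m^{-\delta-\alpha_0-\min(1,\alpha)}\tau^{b/2}\lesssim m^{-\alpha}.
\]
By \eqref{eq:weight}, the weight is bounded by a sum of two powers of $m$. As $\delta\downarrow0$, their exponents tend to $(d-\alpha)_+$ and $(d-\alpha)_+-1+\alpha_0$. The first is less than $d$. The second is at most $d-1$ if $\alpha\le d$. If $\alpha>d$, it equals $\alpha_0-1$, which is less than $d$ because $\alpha<d+2+b/2$. A small enough $\delta$ therefore gives weight $O(m^d)$.
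\end{proof}

To finish the proof of Theorem~\ref{thm:upper}, let $\gamma$ be the smallest of the three ratios $\alpha/d$, and take $N=(n/\log n)^{1/(2\gamma+1)}$. Then $(N\log n/n)^{1/2}=N^{-\gamma}$ is the stated rate. Fix a bounded interval in which $c$ lies with positive prior probability. For each $c$ in it, apply Proposition~\ref{prop:shared} to $f^*+c^*-c$, $g^*$ and $h^*$, each with its own $d$ and $m=\lceil N^{1/d}\rceil$. Each error is $O(N^{-\gamma})$, so Lemma~\ref{lem:mass} and prior independence give (C1). Lemma~\ref{lem:sieve} gives (C2) and (C3), and Lemma~\ref{lem:general} applies. \qed

\section{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}

We first bound from below the approximation error of any ensemble with one bandwidth. Say that a function of $(v_1,\dots,v_d)$ has \emph{type $(R,\tau)$} if it is a linear combination of at most $R$ products, each of at most $d_0$ gates of bandwidth $\tau$, plus a sum of functions that each omit one of the $d$ variables. The coefficients and cutpoints may be any real numbers.

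Recall that $v_1$ is an exposure and $v_2$ is a covariate, so $f$ omits $v_1$ and $g$ omits $v_2$. Once the other $p+q-d$ coordinates are fixed, every $\mu$ with at most $R$ leaves has type $(R,\tau)$, where $\tau$ is the bandwidth of $h$.

Let $0<\Delta\le1/4$, $J=\lfloor1/(4\Delta)\rfloor$ and $\xi\in[0,\Delta/3]^d$. The grid $\xi+\Delta\{0,\dots,2J-1\}^d$ lies in $[0,1/2]^d$. For $i,k\in\{0,\dots,J-1\}^d$, let $\Box F(i,k)$ be the mixed difference of $F$ that, in each coordinate $j$, subtracts the value at $\xi_j+2i_j\Delta$ from the value at $\xi_j+(2k_j+1)\Delta$. Write $l_j=2(k_j-i_j)+1$.

\begin{lemma}\label{lem:rank}
Let $u>0$. Suppose that $|\Box H(i,i)|\ge u$ for all $\xi$ and $i$, and that one of the following holds for all $\xi$, $i$ and $k$:
\[
\text{(a)}\quad|\Box H(i,k)|\le C_Hu;\qquad\qquad\text{(b)}\quad\tau\le\Delta\ \text{ and }\ |\Box H(i,k)|\le C_Hu\prod_j|l_j| .
\]
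There is $c_1>0$, depending only on $(C_H,d,d_0)$, such that every $F$ of type $(R,\tau)$ with $R\le c_1\Delta^{-d}$ satisfies
\[
\Leb\{v\in[0,1/2]^d:|F(v)-H(v)|>2^{-d-1}u\}\ge c_1 .
\]
\end{lemma}
\begin{proof}
Fix $\xi$, and define a $J^d\times J^d$ matrix, linear in $F$, by
\[
L(F)_{ik}=\Box F(i,k)\prod_{j=1}^d\frac{\sinh\{\Delta/(2\tau)\}}{\sinh\{l_j\Delta/(2\tau)\}} .
\]
It vanishes if $F$ omits a variable. If $F$ is a product of functions of the separate variables, it is the Kronecker product of the corresponding univariate matrices. The univariate matrix of a gate has rank one, because
\[
\frac{\psi\{(y-s)/\tau\}-\psi\{(x-s)/\tau\}}{\sinh\{(y-x)/(2\tau)\}}=\frac{1}{2\cosh\{(x-s)/(2\tau)\}\cosh\{(y-s)/(2\tau)\}} .
\]
By telescoping, a product of $r$ gates in one variable gives rank at most $r$. Hence $\rank L(F)\le d_0^dR$.

Call a grid point bad if $|F-H|>2^{-d-1}u$ there, and let $Q$ be the number of bad points. Let $\widetilde F$ equal $H$ at the bad points and $F$ elsewhere. The indicator of one grid point has a matrix of rank one, since each univariate factor has a single nonzero row or column. So $\widetilde L=L(\widetilde F)$ has rank at most $d_0^dR+Q$.

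We have $|\Box\widetilde F-\Box H|\le u/2$, and therefore $|\widetilde L_{ii}|\ge u/2$. For $x>0$ and $l\ge1$,
\[
\frac{\sinh x}{\sinh(lx)}\le\min\{1/l,\ e^{-(l-1)x}\}.
\]
Use the first bound in case (a) and the second, with $x\ge1/2$, in case (b). In both cases each row of $\widetilde L$ has squared norm $\lesssim u^2$. The sum of the absolute diagonal entries is at most the nuclear norm, so
\[
J^du/2\le(\rank\widetilde L)^{1/2}\|\widetilde L\|_{\mathrm F}\lesssim(\rank\widetilde L)^{1/2}J^{d/2}u .
\]
Thus $d_0^dR+Q\gtrsim J^d\gtrsim\Delta^{-d}$, and $Q\gtrsim\Delta^{-d}$ if $c_1$ is small. The grids for different $\xi$ are disjoint. Integrating over $\xi\in[0,\Delta/3]^d$, and decreasing $c_1$ if necessary, completes the proof.
\end{proof}

The next lemma passes from Lebesgue measure to the design.

\begin{lemma}\label{lem:transfer}
Let the $V_i$ be i.i.d.\ with a density bounded away from zero on the unit cube. Let $\sF_n$ have a deterministic $1/n$-net in the supremum norm with log-cardinality $\lesssim N\log n$, and let $na_n/(N\log n)\to\infty$. With probability tending to one,
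\[
\|\mu-\mu^*\|_n^2\gtrsim u^2\Leb\{|\mu-\mu^*|>u\}
\]
for all $\mu\in\sF_n$ and $u\in[8/n,1]$ for which the measure on the right is at least $a_n$.
\end{lemma}
\begin{proof}
Consider those sets $\{|\mu_1-\mu^*|>2^{-k}\}$, with $\mu_1$ in the net and $1/n\le2^{-k}\le1$, whose measure is at least $a_n$. By Chernoff's inequality and a union bound, with probability tending to one each contains at least half its expected number of design points. Given $\mu$ and $u$, choose $\mu_1$ within $1/n$ of $\mu$, and $k$ with $u/4<2^{-k}\le u/2$. The corresponding set contains $\{|\mu-\mu^*|>u\}$, and $|\mu-\mu^*|>u/8$ on it.
\end{proof}

We now prove the theorem. Put $N=(n/\log n)^{d/(2\alpha+d)}$. With probability tending to one, the design satisfies D$_b$ for some $b$ with $\alpha<d+2+b/2$. Appendix~\ref{app:upper} then gives (C1), uniformly over $\mu^*=h^*$ in any fixed H\"older ball. So the posterior concentrates on the set $\sF_n$ of Lemma~\ref{lem:sieve}, with $C_2$ depending on the truth only through the radius of the ball. It remains to find a truth at distance $\gtrsim N^{-\alpha/d}=r_n(\alpha,d)$ from all of $\sF_n$. If $a>0$, we first map $[a,1-a]^{p+q}$ affinely onto the unit cube. This changes only the cutpoints and the common bandwidth, both of which are arbitrary in Lemma~\ref{lem:rank}(a).

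Fix an integer $K>\alpha$ and a large constant $\lambda$, and let
\[
h_j(v)=\lambda^{-j\alpha}\prod_{k=1}^d\cos(\pi\lambda^jv_k).
\]
The $h_j$ have uniformly bounded $C^\alpha$ norms. If $\alpha$ is not an integer, the Weierstrass series $\sum_{j\ge0}h_j$ is also in $C^\alpha$, and we take it as the truth. If $\alpha$ is an integer, we take the truth to be $h_{j_n}$. In both cases, $\Delta=\lambda^{-j_n}$ is the largest power of $\lambda$ with $(K+1)C_2N\le c_1\Delta^{-d}$, where $c_1$ corresponds to $C_H=2^{K+d}+1$. Thus $\Delta\asymp N^{-1/d}$.

Let $DF(v)=F(v)-F(v_1+\Delta,v_2,\dots)$ and $H=D^K\mu_n^*$. We have $D^Kh_{j_n}=2^Kh_{j_n}$. On each grid the cosines in $h_{j_n}$ alternate in sign and have absolute value at least $1/2$. Hence
\[
2^K\Delta^\alpha\le|\Box D^Kh_{j_n}(i,k)|\le2^{K+d}\Delta^\alpha .
\]
For $\lambda$ large, depending only on $\alpha$, $K$ and $d$, the other levels satisfy
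\[
\sum_{j\ne j_n}\|D^Kh_j\|_\infty\le\Delta^\alpha\sum_{r\ge1}\big(\pi^K\lambda^{-r(K-\alpha)}+2^K\lambda^{-r\alpha}\big)\le2^{-d}\Delta^\alpha .
\]
So $H$ satisfies case (a) of Lemma~\ref{lem:rank} with $u=\Delta^\alpha$.

For $\mu\in\sF_n$, each section of $D^K\mu$ has type $((K+1)C_2N,\tau)$. By Lemma~\ref{lem:rank} and Fubini's theorem, $|D^K(\mu-\mu_n^*)|>2^{-d-1}\Delta^\alpha$ on a set of measure at least $c_1$, on which $v_1\le1/2$. At each point of that set, one of the $K+1$ translates of $|\mu-\mu_n^*|$ exceeds $2^{-K-d-1}\Delta^\alpha$. The translated points stay in the cube for large $n$, so
\[
\Leb\{|\mu-\mu_n^*|>2^{-K-d-1}\Delta^\alpha\}\ge c_1/(K+1).
\]
Lemma~\ref{lem:transfer} gives $\inf_{\sF_n}\|\mu-\mu_n^*\|_n\gtrsim\Delta^\alpha\asymp r_n(\alpha,d)$ with probability tending to one. \qed

\section{Proof of Theorem \ref{thm:sat}}\label{app:sat}

The case $\nu<\nu_d$ follows from the proof of Theorem~\ref{thm:upper}, with $b=1$, zero main effects and $\alpha_h$ just below $d+5/2$. For the other case, we first show that the cost of analytic continuation in Lemma~\ref{lem:core} cannot be avoided.

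\begin{lemma}\label{lem:boundary}
For every $\theta\in(0,1/2)$ there are $L\ge1$ and $c_2>0$ with the following property. Let $F$ be a constant plus a linear combination of products of at most $d_0$ gates in one variable, with bandwidth $\tau$ and nonnegative cutpoints. If the absolute coefficients sum to at most $B$, where $B\ge\tau$, then
\[
\Big(\sup_{0\le t\le L\tau}|F'(t)-1|\Big)^{\theta}(B/\tau)^{1-\theta}\ge c_2 .
\]
\end{lemma}
\begin{proof}
In terms of $x=e^{t/\tau}$, a gate is $zx/(1+zx)$ or $1/(1+zx)$, with $z=e^{-s/\tau}\in(0,1]$. Its derivative in $t$ is $\pm\tau^{-1}zx/(1+zx)^2$. So $F'(t)=\Gamma(e^{t/\tau})$ for a rational function $\Gamma$ with $\Gamma(0)=0$.

Choose $\sigma<\pi$ with $1-\pi/(2\sigma)>\theta$. By Lemma~\ref{lem:cosh}, the function $\Phi(y)=\Gamma(\cosh y)-1$ is analytic and $O(B/\tau)$ on the strip $0\le\Im y\le\sigma$. Also, $\Phi(i\pi/2)=-1$. Seen from $i\pi/2$, the lower edge of the strip has harmonic measure $1-\pi/(2\sigma)$. Hence some bounded interval $[-y_1,y_1]$ has harmonic measure at least $\theta$. Take $L=\max(1,\log\cosh y_1)$. On that interval, $|\Phi|\le\sup_{[0,L\tau]}|F'-1|$.

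The two-constants theorem \citep{ransford} states that an analytic function bounded by $M_1$ on a domain, and by $M_2\le M_1$ on a boundary set of harmonic measure $\varpi$ from a point, is at most $M_2^{\varpi}M_1^{1-\varpi}$ in modulus at that point. Applying it to $\Phi$ at $i\pi/2$ proves the lemma.
\end{proof}

Fix $\nu>\nu_d$ and put $\beta_0=d/(3d+5)$, so that $\beta_0\{1+5/(2d)\}=\nu_d<1/2$. Choose $\beta>\beta_0$ and $\delta>0$ with
\begin{equation}\label{eq:beta}
\beta\{1+5/(2d)\}+4\delta<\min(\nu,1/2),
\end{equation}
and let $N=n^\beta$.

\emph{The sieve.} Take $\beta'\in(\beta_0,\beta)$ and $\alpha<d+5/2$ with $d/(2\alpha+d)\le\beta'$. Proposition~\ref{prop:shared} and Lemma~\ref{lem:mass} give (C1) with $n^{\beta'}$ in place of $N$, on designs satisfying D$_1$. By the exponential moment and Markov's inequality, the absolute values of $O(n^{\beta'})$ leaves sum to more than $N$ with probability at most $e^{-N/C}$. By Lemmas~\ref{lem:general} and~\ref{lem:sieve}, the posterior therefore concentrates on a set $\sF_n$ whose members have at most $N$ leaves and total absolute leaf value at most $N$. This set has a net as in Lemma~\ref{lem:transfer}.

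We show that, with probability tending to one, every $\mu\in\sF_n$ has $\|\mu-\mu^*\|_n>n^{-\nu}$. Let $\tau$ be the bandwidth of $h$. Put $\Delta=(c_1/N)^{1/d}$, where $c_1$ corresponds to $C_H=1$. All bounds below are uniform over $\sF_n$.

\emph{Small bandwidths.} Suppose that $\tau\le\Delta$. On $[0,1/2]^d$ we have $\mu^*=v_1\cdots v_d$, so $\Box\mu^*(i,k)=\Delta^d\prod_jl_j$. Lemma~\ref{lem:rank}(b) applies to every section of $\mu$, with $u=\Delta^d$. Lemma~\ref{lem:transfer} gives $\|\mu-\mu^*\|_n\gtrsim n^{-\beta}$, which suffices by \eqref{eq:beta}.

\emph{Large bandwidths.} Suppose that $\tau>\Delta$, and put
\[
\bar\tau=\min(\tau,1),\qquad r=\bar\tau n^{-\delta},\qquad u=\bar\tau^2n^{-3\delta}/N .
\]
By \eqref{eq:beta}, $u\ge8/n$, $N/\tau\le n$ and $n\Delta n^{-\delta}/(N\log n)\to\infty$. We claim that, for large $n$,
\begin{equation}\label{eq:claim}
\Leb\{|\mu-\mu^*|>u\}\ge r .
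\end{equation}
Given the claim, Lemma~\ref{lem:transfer} with $a_n=\Delta n^{-\delta}$ yields
\[
\|\mu-\mu^*\|_n\gtrsim u\sqrt r\gtrsim\Delta^{5/2}N^{-1}n^{-7\delta/2}\asymp n^{-\beta\{1+5/(2d)\}-7\delta/2},
\]
and \eqref{eq:beta} completes the proof.

Suppose that \eqref{eq:claim} fails. Draw $v_2\in[3/4,1]$, $v_2'\in[0,1/4]$, $v_3,\dots,v_d\in[1/2,1]$ and the remaining coordinates other than $v_1$ uniformly. The expected length of the set of $v_1$ at which $|\mu-\mu^*|>u$ on either of the two resulting lines is $O(r)$. Fix a choice for which this length is $O(r)$, and define
\[
F(t)=\frac{\mu(t,v_2,v_3,\dots)-\mu(t,v_2',v_3,\dots)}{(v_2-v_2')v_3\cdots v_d}.
\]
The terms $c$ and $g$ cancel, and $f$ contributes a constant. So $F$ has the form in Lemma~\ref{lem:boundary}, with absolute coefficients summing to $O(N)$. Moreover, $|F-\chi|\lesssim u$ outside a set of length $O(r)$.

Fix an integer $K\ge2$ with $Nn^{-\delta K}\le1/n$, and let $t\in[0,1]$. There are $K$ points of $[0,1]$ outside the exceptional set that are within $O(r)$ of $t$ and at least $r$ apart. Since $\|(F-\chi)^{(K)}\|_\infty\lesssim N\bar\tau^{-K}$, the Taylor polynomial of $F-\chi$ at $t$ of degree $K-1$ is $O(u+Nn^{-\delta K})=O(u)$ at these points. By Lagrange's interpolation formula, its derivative at $t$ is $O(u/r)$. Thus
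\begin{equation}\label{eq:deriv}
\sup_{[0,1]}|F'-\chi'|\lesssim\bar\tau n^{-2\delta}/N .
\end{equation}

Choose $\theta$ with $1/(2+2\delta)<\theta<1/2$, take $L$ from Lemma~\ref{lem:boundary}, and put $\tau_0=1/(2L)$. If $\tau\le\tau_0$, then $\chi'=1$ on $[0,L\tau]$. The lemma and \eqref{eq:deriv} give
\[
1\lesssim n^{-2\delta\theta}(N/\tau)^{1-2\theta}\le n^{1-2\theta-2\delta\theta}\to0,
\]
a contradiction.

If $\tau>\tau_0$, then $F'$ is analytic and $O(N)$ on the strip $|\Im t|<\tau_0$. By \eqref{eq:deriv}, it is $O(1/N)$ on $[3/4,1]$. In the strip slit along this segment, the harmonic measure $\varpi(t)$ of the slit tends to one as $t\uparrow3/4$. Since $\chi>0$ on $(0,3/4)$ and $\chi(3/4)=0$, there is a fixed $t_0<3/4$ with $\chi'(t_0)\ne0$ and $\varpi(t_0)>1/2$. The two-constants theorem gives $|F'(t_0)|\lesssim N^{1-2\varpi(t_0)}\to0$, which contradicts \eqref{eq:deriv}. This proves \eqref{eq:claim}. \qed

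\section{Proof of Theorem \ref{thm:ts}}\label{app:ts}

With several bandwidths, coarse atoms can remove most of the function before fine atoms are used. This keeps the cost of the boundary correction small.

\begin{proposition}\label{prop:multi}
Let $\alpha>0$ and $\|F\|_{C^\alpha}\lesssim1$ on $[0,1]^d$. For every real $R>0$ there is a possibly empty expansion $A_R$ with $O(R)$ atoms, weight $O(R)$ and bandwidths in $[1/(CR),1]$, such that $\|F-A_R\|_\infty\lesssim R^{-\alpha/d}$.
\end{proposition}
\begin{proof}
For $R$ below any fixed constant, take $A_R=0$. For large $R$ we iterate the following step.

Let $k$ be large, and suppose that $\|G\|_{C^\alpha}\lesssim1$ and $\|G\|_\infty\lesssim E$, where $k^{-\alpha}\le E\le1$. Fix $\delta\in(0,1)$ with $\delta+(\alpha+2\delta)(1+\delta)\le4\alpha/3$. Let $P$ be the polynomial of degree $k$ that \eqref{eq:jackson} gives for $G$, so that $\|\partial_SP\|_\infty\lesssim k^{|S|}E$. Apply Lemma~\ref{lem:core} with $\eta=k^{-\alpha-2\delta}/E$ and $K=\alpha+2$. We obtain an expansion $A$ with $O(k^d)$ atoms and bandwidth in $[1/k,1]$ such that, on the cube,
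\[
\mathrm{weight}(A)\lesssim k^{d+4\alpha/3}E^2,\qquad\|P-A\|_\infty\lesssim k^{-\alpha-\delta}.
\]
For each integer $r>\alpha$, it follows that $\|P-A\|_{C^r}\lesssim k^{d+4\alpha/3+r}$. The interpolation inequality for H\"older norms on a cube gives
\[
\|P-A\|_{C^\alpha}\lesssim\|P-A\|_\infty^{1-\alpha/r}\|P-A\|_{C^r}^{\alpha/r}.
\]
The resulting exponent of $k$ tends to $-\delta$ as $r\to\infty$, so it is negative for some fixed $r$. By \eqref{eq:jackson}, the residual satisfies
\[
\|G-A\|_{C^\alpha}\lesssim1,\qquad\|G-A\|_\infty\lesssim k^{-\alpha}.
\]

Now let $m=\lceil R^{1/d}\rceil$, and fix an integer $I$ with $(2/3)^I(d+4\alpha/3)\le d$. Put $k_i=\lceil m^{(2/3)^{I-i}}\rceil$ for $0\le i\le I$. Apply the step to $F$ with $k=k_0$ and $E=1$. The weight is $\lesssim k_0^{d+4\alpha/3}\lesssim m^d$. For $i=1,\dots,I$, apply it to the current residual with $k=k_i$ and $E=k_{i-1}^{-\alpha}\asymp k_i^{-2\alpha/3}$. The weight is $\lesssim k_i^d\le m^d$. The number of steps is fixed and $k_I=m$, so the sum of these expansions has the required properties.
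\end{proof}

Part (i) follows as at the end of Appendix~\ref{app:upper}, using Proposition~\ref{prop:multi} with $R=N$ in place of Proposition~\ref{prop:shared}.

For part (ii), consider one product $h^{\mathrm{cov}}(x)h^{\mathrm{exp}}(w)$, and put $\gamma_e=\alpha_e/d_e$. Let $P_i$ be the trigonometric polynomial of degree $2^i$ that \eqref{eq:jackson} gives for $h^{\mathrm{cov}}$. Set $P_{-1}=0$ and $Q_i=P_i-P_{i-1}$. Then $|Q_i|\lesssim2^{-i\alpha_c}$ on $[0,1]$, and $Q_i$ is a sum of $O(2^i)$ cosines with bounded coefficients and frequencies at most $2^i$. Let $A_R$ be the expansions of $h^{\mathrm{exp}}$ from Proposition~\ref{prop:multi}. For numbers $0<R_i\le2^I$, consider
\[
\sum_{i=0}^IQ_i(x)A_{R_i}(w).
\]
This is a combination of cosines times atoms. Its number of terms and its weight are both $\lesssim\sum_i2^iR_i$. Its supremum distance from $h^{\mathrm{cov}}h^{\mathrm{exp}}$ is
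\[
\lesssim2^{-I\alpha_c}+\sum_{i=0}^I2^{-i\alpha_c}R_i^{-\gamma_e}.
\]
We choose $I$ and the $R_i$ as follows.
\begin{itemize}
\item If $\alpha_c>\gamma_e$, take $2^I\asymp N$ and $R_i=2^{I-i(1+\delta)}$, where $\delta>0$ and $(1+\delta)\gamma_e<\alpha_c$. The error is $O(N^{-\gamma_e})$.
\item If $\alpha_c<\gamma_e$, take $2^I\asymp N$ and $R_i=2^{(I-i)(1-\delta)}$, where $\delta>0$ and $(1-\delta)\gamma_e>\alpha_c$. The error is $O(N^{-\alpha_c})$.
\item If $\alpha_c=\gamma_e$, take $2^I\asymp N/\log N$ and $R_i=2^{I-i}$. The error is $O\{N^{-\alpha_c}(\log N)^{1+\alpha_c}\}$.
\end{itemize}
In each case $\sum_i2^iR_i\lesssim N$, so Lemma~\ref{lem:mass} applies.

Use this construction for each of the $p$ products, and Proposition~\ref{prop:multi} with $R=N$ for $f^*+c^*-c$ and $g^*$. Unless $\alpha_c=\gamma_e=\gamma$, the total error is $O(N^{-\gamma})$, and we take $N=(n/\log n)^{1/(2\gamma+1)}$. In the remaining case the total error is $O\{N^{-\gamma}(\log N)^{1+\gamma}\}$, and we take $N=n^{1/(2\gamma+1)}\log n$. Either way, $(N\log n/n)^{1/2}$ equals the stated $\epsilon_n$ and the error is $O(\epsilon_n)$. This verifies (C1), and Lemmas~\ref{lem:sieve} and~\ref{lem:general} complete the proof. \qed

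\end{document}
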